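# Multiagent Policy Iteration with Random Sampling and the Complexity of Agent-by-Agent Optimality

Claude

*Autonomous unpublished manuscript*

### Abstract

We study discounted Markovian decision problems with $n$ states and $m$ agents, each having $s$ controls. Bertsekas showed that policy iteration with one-agent-at-a-time improvement reaches an agent-by-agent optimal policy after finitely many iterations. We give a quantitative strengthening of this result that is essentially best possible. We modify the algorithm so that it retains the controls it has used, along with a random sample of joint controls. The modified algorithm keeps the cost improvement and termination properties. For every discount factor, the expected number of state-control pairs that it examines is at most $2n(sm)^{1/(n+1)}s^{mn/(n+1)}$. We prove that no algorithm can improve on this by more than a fixed power of $sm$, whatever the number of states. We also show that the original algorithm may require $s^{\Omega(mn)}$ iterations for any fixed discount factor, whereas the iteration count of the modified algorithm is polynomial in the number of state-control pairs.

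## 1. MULTIAGENT PROBLEM FORMULATION

Our setting is an infinite horizon problem with $n$ states and discount factor $\alpha\in(0,1)$. A control is a vector
$$u=(u_1,\ldots,u_m)\in U=\{0,\ldots,s-1\}^m,\qquad s\ge2,$$
with one component for each agent. We write $N=s^m$ for the number of controls. Applying $u$ at state $x$ has expected cost $g(x,u)$ and leads to state $y$ with probability $p_{xy}(u)$. A stationary policy $\mu$ has cost function $J_\mu$ and Q-factors
$$Q_\mu(x,u)=g(x,u)+\alpha\sum_y p_{xy}(u)J_\mu(y).$$

We call $u$ *improving* for $\mu$ at $x$ if $Q_\mu(x,u)<J_\mu(x)$. Two controls are *neighbors* if they differ in exactly one component. The policy $\mu$ is *agent-by-agent optimal* if there is no state $x$ at which a neighbor of $\mu(x)$ is improving.

### 1.1. The Agent-by-Agent Policy Iteration Algorithm

The policy iteration (PI) algorithm of Bertsekas [Ber19] repeats the following operation, which we call a *sweep*. First $J_\mu$ is computed. Then at every state $x$, starting from $\mu(x)$, agents $1,\ldots,m$ in turn minimize $Q_\mu(x,\cdot)$ over their own component. An agent whose component already attains the minimum keeps it.

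The main result of [Ber19] (Prop. 4.1 of that paper) is that the costs decrease monotonically and that an agent-by-agent optimal policy is reached after finitely many sweeps. A sweep involves at most $sm$ controls per state, in place of the $N$ of standard PI. However, the proof bounds the number of sweeps only by $N^n$, the number of policies. It therefore leaves open whether anything is saved over the whole computation.

### 1.2. Counting Iterations and Queries

To address this question we count iterations and also *queries*. A query names a pair $(x,u)$ and returns $g(x,u)$ and the probabilities $p_{xy}(u)$. Computation with data already obtained is not counted. Standard PI makes $nN$ queries. We will show that the randomized query complexity of finding an agent-by-agent optimal policy is
$$n\,N^{n/(n+1)},\tag{1.1}$$
up to a fixed power of $sm$, uniformly in $n$ and $\alpha$. The upper bound is attained by a variant of agent-by-agent PI (Section 2). The original algorithm is analyzed in Section 3, and the lower bound is proved in Section 4.

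The closest earlier results concern $n=1$, where our problem is local minimization of a function on $U$. For $s=2$, deterministic algorithms need $\Omega(2^m/\sqrt m)$ queries [LTT89]. Aldous [Ald83] showed that descent from the best point of a random sample needs $O(\sqrt{m2^m})$ queries. Zhang [Zha05] proved a matching lower bound, sharpening those of [Ald83] and Aaronson [Aar06]. Formula (1.1) shows that this square root saving does not carry over to two or more states, and determines what replaces it.

Other related works address different questions. Bertsekas [Ber20] extends the convergence result to value iteration and optimistic PI, without bounding the time at which the policy settles. Ding, Tang, and Jing [DTJ25] obtain finite convergence to an optimal policy, assuming a coordination graph structure. Policy gradient analyses such as [DWZ22] give rates for approximate equilibria in randomized policies. We are not aware of earlier nontrivial bounds, for general $n$, on the iterations of the algorithm of [Ber19], or of a determination of the query complexity for $n>1$.

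## 2. MULTIAGENT POLICY ITERATION WITH RANDOM SAMPLING

Our algorithm maintains a set $W(x)$ of stored controls at each state, and performs a sweep only when none of them is improving. The use of a sample follows [Ald83]. Here the sample is consulted throughout the computation, since a control that is poor at $x$ may become good after the costs of other states have decreased.

> **Agent-by-Agent PI with Sampling Rate $\rho\in[0,1]$:**
>
> Choose any policy $\mu^0$. Place each $u\in U$ in each set $W(x)$ independently with probability $\rho$, and add $\mu^0(x)$ to $W(x)$. At iteration $k$, compute $J_{\mu^k}$ and do one of the following.
>
> (1) *Standard step.* If some $W(x)$ contains an improving control, then at every such state switch to a minimizer of $Q_{\mu^k}(x,\cdot)$ over $W(x)$. This gives $\mu^{k+1}$.
>
> (2) *Sweep.* Otherwise obtain $\mu^{k+1}$ from $\mu^k$ by a sweep, and add $\mu^{k+1}(x)$ to $W(x)$ for all $x$. Stop if $\mu^{k+1}=\mu^k$.

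Let $i_\mu(x)$ be the number of controls in $U$ that are improving for $\mu$ at $x$. The following fact is a version, allowing for ties, of the bijectivity of the refined index of Gärtner, Morris, and Rüst [GMR08]; see also Gupta and Kalyanakrishnan [GuK17].

> **Proposition 2.1:** If $i_\mu(x)=i_\nu(x)$ for all $x$, then $J_\mu=J_\nu$.

**Proof:** Suppose that $J_\mu\ne J_\nu$. Exchanging the policies if needed, we may assume that $J_\mu-J_\nu$ has a positive maximum, attained at $x$. For every $u$,
$$Q_\mu(x,u)-Q_\nu(x,u)\le\alpha\big(J_\mu(x)-J_\nu(x)\big)<J_\mu(x)-J_\nu(x).$$
Hence every control that is improving for $\nu$ at $x$ is improving for $\mu$ at $x$, and so is $\nu(x)$. Thus $i_\mu(x)>i_\nu(x)$. **Q.E.D.**

We combine this with a sampling argument of the type introduced by Clarkson and Shor [ClS89].

> **Proposition 2.2: (Convergence and Complexity of PI with Sampling)**
>
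> (a) For every outcome of the sampling, $J_{\mu^{k+1}}\le J_{\mu^k}$ for all $k$, and the algorithm stops with an agent-by-agent optimal policy. It performs at most $nN$ sweeps and at most $(nN)^2\kappa$ iterations in all, where $\kappa=\big\lceil\frac1{1-\alpha}\ln\frac1{1-\alpha}\big\rceil$.
>
> (b) If $\rho>0$, the expected number of sweeps is at most $\rho^{-n}$.
>
> (c) If $\rho=(sm/N)^{1/(n+1)}$, the expected number of sweeps is at most $(N/sm)^{n/(n+1)}$, and the expected number of queries is at most
> $$2n\,(sm)^{1/(n+1)}N^{n/(n+1)}.$$

**Proof:** (a) Both types of step change the control at a state only to an improving control. Thus the vector
$$r(x)=J_{\mu^k}(x)-Q_{\mu^k}\big(x,\mu^{k+1}(x)\big)$$
is nonnegative, and it is nonzero if the policy changes. If $P$ is the transition matrix of $\mu^{k+1}$, then
$$J_{\mu^k}-J_{\mu^{k+1}}=(I-\alpha P)^{-1}r\ge r.$$
So the costs decrease, and different iterations start from different cost functions. A sweep that changes nothing certifies agent-by-agent optimality.

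A sweep that changes the policy produces an improving control, which was not stored, and stores it. Since at least $n$ pairs are stored initially, there are at most $n(N-1)+1\le nN$ sweeps.

Consecutive standard steps are iterations of standard PI for the problem with constraint sets $W(x)$. By Scherrer [Sch16, Theorem 3], standard PI for a problem with $n$ states and $A$ state-control pairs changes the policy at most $(A-n)\kappa$ times. The total number of iterations is therefore at most $nN\big(1+n(N-1)\kappa\big)\le(nN)^2\kappa$.

(b) The improving controls of a policy are determined by its cost function. For a fixed cost function $J_\mu$, the probability that the initial sample contains none of them is $\prod_x(1-\rho)^{i_\mu(x)}$. Only in this event can a sweep start from $J_\mu$, and at most one sweep does so. Summing over the distinct cost functions and using Prop. 2.1, we obtain
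$$E\{\text{number of sweeps}\}\le\sum_{i_1,\ldots,i_n\ge0}\ \prod_{x=1}^n(1-\rho)^{i_x}=\rho^{-n}.$$

(c) We have $\rho\le1$ because $sm\le s^m$. Initialization takes at most $\rho nN+n$ queries on average. A standard step takes none. Each sweep takes at most $nm(s-1)$, and there is at least one sweep. The expected total is thus at most $\rho nN+nsm\rho^{-n}$, and we substitute the value of $\rho$. **Q.E.D.**

The same proof applies when the agents have state-dependent constraint sets with at most $s$ elements. The bounds in (b) and (c) do not involve the discount factor or the numerical data.

## 3. WORST-CASE BEHAVIOR OF THE ORIGINAL ALGORITHM

For fixed $\alpha$, standard PI is strongly polynomial [Ye11], [Sch16]. Its exponential lower bounds, such as those of [Fea10] and [ZhY26], do not hold at a fixed discount factor. We now show that the algorithm of [Ber19] loses this property, which by Prop. 2.2(a) is restored by storing past controls, even with $\rho=0$. The construction is a counter with separated scales, in the spirit of Klee and Minty [KlM72] and Melekopoglou and Condon [MeC94].

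> **Proposition 3.1:** Let $n\ge2$, $m\ge3$, $\alpha\in(0,1)$, and $k=\lfloor m/3\rfloor$. Let $b$ be the largest integer with $b(b-1)\le2s^{k-1}$. There are a problem and an initial policy for which the algorithm of [Ber19] performs $b^{n-1}$ sweeps.

We have $b\ge2$ and $b>s^{(k-1)/2}$. Thus three agents with two controls each may need $2^{n-1}$ sweeps, and for $m\ge6$ the worst case is $s^{\Theta(mn)}$.

**Proof:** Number the states $0,\ldots,n-1$. At state $0$, all controls have zero cost and uniform transition probabilities, so $J_\mu(0)=(\alpha/n)\sum_yJ_\mu(y)$. For $x\ge1$ and a small $\epsilon>0$, put
$$t_x=\epsilon^{-x}\big(J_\mu(x)-J_\mu(0)\big),\qquad F_x(u)=\epsilon^{-x}\big(Q_\mu(x,u)-J_\mu(0)\big).$$
The symbol $t_0$ will denote the constant $b-1$.

We can arrange that $F_x(u)=c+\sum_{y\ge1}c_yt_y$ for all $\mu$ by taking $g(x,u)=\epsilon^xc$ and
$$p_{xy}(u)=\frac1n+\frac{c_y\epsilon^{x-y}}{\alpha},\qquad y\ge1,\tag{3.1}$$
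with the remaining probability assigned to state $0$. This is legitimate if all the numbers $c_y\epsilon^{x-y}$ are sufficiently small.

For $0\le i<b$, let $i^-=(i-1)\bmod b$. Arrange the pairs $\pi=(i,j)$, with $0\le i<b$ and $0\le j\le b-2$, in a cycle. The successor $\pi^+$ is $(i,j-1)$ if $j\ge1$, and $(i^-,b-2)$ if $j=0$.

Give these pairs distinct words $z(\pi)\in\{0,\ldots,s-1\}^k$, so that successive words differ in one component. To do so, traverse a path of $b(b-1)/2$ points in the first $k-1$ components, forward with last component $0$ and then backward with last component $1$. Writing $z=z(\pi)$ and $z^+=z(\pi^+)$, define the controls
$$v(\pi)=(z,z,z),\qquad v'(\pi)=(z^+,z,z),\qquad v''(\pi)=(z^+,z^+,z),$$
with any leftover components equal to $0$. They form a cycle $v(\pi),v'(\pi),v''(\pi),v(\pi^+),\ldots$. Neighbors must agree in two of the three blocks, and it follows that only consecutive controls of this cycle are neighbors.

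For $x\ge1$ and $\pi=(i,j)$, let
$$q_x(\pi)=\begin{cases}j&\text{if }j\ge1,\\[2pt](b-1)\dfrac{t_{x-1}-i}{i^--i}&\text{if }j=0,\end{cases}\qquad
\gamma_x(\pi)=\sum_{y>x}t_y+\mathbf 1_{\{j=0\}}(b-1-t_x)-\tfrac12 .$$
We set
$$F_x\big(v(\pi)\big)=q_x(\pi),\qquad F_x\big(v'(\pi)\big)=q_x(\pi)+\eta\gamma_x(\pi),\qquad F_x\big(v''(\pi)\big)=q_x(\pi^+)+\tfrac12,$$
and $F_x(u)=b$ for all other $u$. The probabilities (3.1) are valid if first $\epsilon$ and then $\eta\in(0,1)$ are chosen small enough.

Call a policy *regular* if at each $x\ge1$ it uses a control $v(i,j)$ such that one of the following holds:

(I) $t_{x-1}=i$, in which case $t_x=j$.

(II) $j=0$ and $t_{x-1}=i^-$, in which case $t_x=b-1$.

We start with $v(0,0)$ at all states. This policy is regular, and all its $t_x$ equal $b-1$.

Consider a regular policy. We have $\gamma_x=-1/2$ if $x$ is the last index with $t_x>0$, and $\gamma_x\ge1/2$ otherwise. In the latter case all neighbors of the current control are strictly worse, and the sweep leaves it unchanged. In the former case $q_x(\pi^+)=t_x-1$, so the values of $F_x$ at $v(\pi),v'(\pi),v''(\pi),v(\pi^+)$ are
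$$t_x>t_x-\eta/2>t_x-1/2>t_x-1.$$
The sweep makes these three moves, one in each block of agents. It goes no further, since the next move along the cycle belongs to the first block.

The new policy is of type (I) at $x$, with $t_x$ reduced by one. All later states were of type (I) with $j=0$, and by induction on the state index they are now of type (II). Hence the new policy is regular, and the number with base $b$ digits $t_1,\ldots,t_{n-1}$ has decreased by exactly one. The algorithm counts down from $b^{n-1}-1$ to $0$, and then performs one final sweep. **Q.E.D.**

## 4. A LOWER BOUND FOR ALL ALGORITHMS

We now show that the query bound of Prop. 2.2(c) is essentially optimal, even among algorithms unrelated to PI.

> **Proposition 4.1: (Optimality of the Query Bound)** Let $n\ge1$ and $\alpha\in(0,1)$, and assume that $N\ge(sm)^{40}$. Suppose that a randomized algorithm returns an agent-by-agent optimal policy with probability at least $2/3$ for every problem with these parameters. Then for some such problem its expected number of queries is at least
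> $$(sm)^{-20}\,n\,N^{n/(n+1)}.$$

For each $s$, the assumption holds when $m$ is large enough. We have not tried to optimize the constants 20 and 40.

The proof occupies this section. We construct a sequence of about $L^{n-1}$ special controls, called *anchors*, the last of which is used by every agent-by-agent optimal policy. Each anchor is hidden in one of many *boxes*, and the right box is determined by secrets carried by earlier anchors. Each box lies at the end of a random path, and costs about $L$ queries to open. The construction fits into about $L^{n+1}$ controls and forces about $L^n$ queries.

### 4.1. Problems Described by Lines

Suppose that each pair $(x,u)$ is given a *line*, that is, a function $f_{x,u}(S)=a+bS$ with $0\le b\le\alpha/n$. Put $\chi=(1-\alpha)/(1-nb)\in(0,1]$, and define
$$g(x,u)=-\chi a,\qquad \alpha p_{xy}(u)=\chi b+(1-\chi)\mathbf 1_{\{y=x\}}.$$
The $p_{xy}(u)$ are nonnegative and sum to one. For any $J$, with $S=-\sum_yJ(y)$, we have
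$$g(x,u)+\alpha\sum_yp_{xy}(u)J(y)-J(x)=-\chi\big(f_{x,u}(S)+J(x)\big).$$
It follows that $J_\mu(x)=-f_{x,\mu(x)}(S_\mu)$, where $S_\mu$ is the unique solution of
$$S=\sum_xf_{x,\mu(x)}(S).\tag{4.1}$$
Moreover, $u$ is improving at $x$ if and only if $f_{x,u}(S_\mu)>f_{x,\mu(x)}(S_\mu)$. We may thus work entirely with lines, with higher values being better.

### 4.2. The Anchors

Fix integers $L\ge2$ and $1\le C\le L^{n-1}$, and let
$$\theta=\frac{\alpha}{4n},\qquad\delta=\frac\theta C,\qquad R=\frac{10}\delta.$$
For $1\le c<C$, let $iL^j$ be the lowest nonzero term of the base $L$ expansion of $c$. Define $K_c=iL^j$ and the *weight* $\omega_c=R^{jL+i}$. Let also $K_C=C$ and $\omega_C=R^{nL}$. Writing $\bar c=c-K_c$, define
$$B_0=\emptyset,\qquad B_c=B_{\bar c}\cup\{c\},\qquad S_c=\sum_{a\in B_c}\omega_a.$$
For $c<C$, the set $B_c$ consists of $c$ and the positive numbers obtained by setting trailing digits of $c$ to zero. This description gives the following facts.

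(a) For $1\le c\le C$ we have $|B_{c-1}|\le n-1$ and $B_{\bar c}\subset B_{c-1}$. Thus $B_c$ is obtained from $B_{c-1}$ by removing the set $D_c=B_{c-1}\setminus B_{\bar c}$ and inserting $c$.

(b) Each $a\in\{1,\ldots,C-1\}$ belongs to exactly one set $D_c$, and we write $a^+=c$. We view $a^+$ as the parent of $a$ in a tree with root $C$. The intervals $(\bar a,a]$, $a\in D_c$, partition $(\bar c,c-1]$. Hence $\sum_{a\in D_c}K_a=K_c-1$, and the subtree rooted at $c$ has $K_c$ nodes.

(c) The weights in $B_c$ are distinct powers of $R$, the smallest being $\omega_c$. The weights in $D_c$ are smaller than $\omega_c$. Hence $0<S_c-S_{c-1}\le\omega_c$.

By (a), we can recursively choose states $x_c$ such that $x_c\ne x_a$ for all $a\in B_{c-1}$. Anchor $c$ will be available only at $x_c$.

Let $\beta_c=(S_{c-1}+S_c)/2$, and define
$$\ell_0=0,\qquad\ell_c(S)=\ell_{c-1}(S)+\delta(S-\beta_c),\qquad\phi=\max_{0\le c\le C}\ell_c.$$
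Near $S_c$ the maximum is attained only by $\ell_c$. The line $A_c$ of anchor $c$ is $(\ell_{c-1}+\ell_c)/2$ plus a constant, to be chosen shortly. Put
$$\Delta_c=A_c-\phi,\qquad G_c(S)=S-n\phi(S)-\sum_{a\in B_c}\Delta_a(S).$$
The slopes of $\Delta_c$ lie in $[-\theta,\theta]$. The function $G_c$ is $S$ minus a sum of $n$ functions with slopes in $[0,\theta]$, so its slopes lie in $[3/4,1]$.

We have $G_0(S_0)=0$, and we choose the constants recursively so that $G_c(S_c)=0$. This means that $\Delta_c(S_c)=G_{\bar c}(S_c)$. Since $S_c-S_{\bar c}=\omega_c$, we obtain
$$\tfrac34\omega_c\le\Delta_c(S_c)\le\omega_c,\qquad \Delta_c(S_{c-1})\ge\big(\tfrac34-\theta\big)\omega_c>0.\tag{4.2}$$

> **Proposition 4.2:** Let $\mathcal A\subset\{1,\ldots,C\}$ have at most $n$ elements, and let $S$ satisfy
> $$S=n\phi(S)+\sum_{a\in\mathcal A}\Delta_a(S),\qquad A_a(S)\ge\max\{\ell_{a-1}(S),\ell_a(S)\}\quad\text{for all }a\in\mathcal A.$$
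> Then $\mathcal A=B_c$ and $S=S_c$ for some $c\in\{0,\ldots,C\}$.

**Proof:** For $a\in\mathcal A$, the function $A_a-\max\{\ell_{a-1},\ell_a\}$ is a constant minus $\delta/2$ times the distance to $\beta_a$. It is nonnegative at $S$ and at most $\omega_a$ at $S_a$. Therefore $|S-\beta_a|\le|S_a-\beta_a|+2\omega_a/\delta$, which gives
$$|S-S_a|\le\frac{3\omega_a}\delta,\qquad|\Delta_a(S)|\le\omega_a+\frac{3\theta\omega_a}\delta\le\frac{\omega_a}{n\delta}.\tag{4.3}$$

List $\mathcal A$ in order of nonincreasing weight. Suppose that the elements listed so far form a set $B_c$, as is true initially with $c=0$, and let $a$ be the next element. Then $G_c(S)$ is the sum of $\Delta_{a'}(S)$ over the elements $a'$ not yet listed. By Eq. (4.3), $|G_c(S)|\le\omega_a/\delta$. Hence $|S-S_c|\le4\omega_a/(3\delta)$, and
$$|S_a-S_c|\le5\omega_a/\delta=R\omega_a/2.$$

Two different sums of distinct powers of $R$ differ by more than half the largest power that occurs in only one of them. So $S_a$ and $S_c$ contain the same powers above $\omega_a$. Neither contains a power below $\omega_a$. Thus $S_c$ equals $S_a$ or $S_{\bar a}$, and since $a\notin B_c$, we have $c=\bar a$. The enlarged list is then $B_a$.

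By induction $\mathcal A=B_c$ for some $c$. The hypothesis now reads $G_c(S)=0$, so $S=S_c$. **Q.E.D.**

### 4.3. Hiding the Anchors in Boxes

For each $a<C$, choose an independent *secret* $\xi_a$, uniformly from $\{0,\ldots,K_{a^+}-1\}$. Let $k_c=\sum_{a\in D_c}\xi_a$.

A *box* is a pair $(c,i)$ with $0\le c\le C$ and $0\le i<nK_{c+1}$, where $K_{C+1}=1$. The boxes with first entry $c$ form *cluster* $c$. Anchor $c$ is placed in box $(c-1,k_c)$. We number the boxes $w=1,\ldots,M$ in lexicographic order. At most $C/L^j$ numbers $c<C$ have their lowest nonzero digit in position $j$, and these satisfy $K_c<L^{j+1}$. Hence
$$M\le n\big((n-1)CL+C+1\big)\le n^2CL.\tag{4.4}$$

Let $\gamma_c$ be the slope of $G_c$ near $S_c$, and let $\epsilon>0$ be small. The boxes have lines $\lambda_w$, defined by $\lambda_1=0$ and
$$\lambda_w(S)-\lambda_{w-1}(S)=\begin{cases}\delta(S-\beta_c)&\text{if }w=(c,0),\\[2pt] \epsilon^{C+1}\Big(S-S_c-\big(i-\frac12\big)\epsilon^{c+1}/\gamma_c\Big)&\text{if }w=(c,i),\ i\ge1.\end{cases}\tag{4.5}$$
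These lines do not depend on the secrets. In cluster $c$, their coefficients differ from those of $\ell_c$ by $O(\epsilon^{C+1})$. For small $\epsilon$, all slopes lie in $[0,\alpha/(3n)]$, and the zeros of the increments (4.5) increase with $w$. So for every $S$, a local maximum of the sequence $\lambda_1(S),\ldots,\lambda_M(S)$ is a global maximum.

We record each secret in the line of its anchor, by setting
$$\hat A_a=A_a+\xi_a\epsilon^{a^+}\quad\text{for }a<C,\qquad \hat A_C=A_C.$$

A *configuration* assigns to each state $x$ either a box or an anchor $c$ with $x_c=x$. Its *value* is the solution $S$ of Eq. (4.1) for the assigned lines. It is *stable* if no state can strictly increase its line at $S$ by one of the following moves:

(1) From box $w$ to box $w-1$ or $w+1$.

(2) At state $x_c$, from the box containing anchor $c$ to that anchor.

(3) From anchor $c$ to the box containing it, or to box $(c,0)$.

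> **Proposition 4.3:** If $\epsilon$ is small enough, then for all values of the secrets, every stable configuration uses anchor $C$.

**Proof:** There are finitely many configurations and values of the secrets. So if the statement fails, then for some fixed secrets, some fixed configuration without anchor $C$ is stable along a sequence $\epsilon\to0$.

Each box that this configuration uses maximizes $\lambda_w(S)$. In view of this and of move (3), its set of anchors and its limiting value satisfy the hypotheses of Prop. 4.2. Hence its anchors form a set $B_c$ with $c<C$, and its value $S$ tends to $S_c$.

For small $\epsilon$ all its boxes therefore lie in cluster $c$, and Eq. (4.1) becomes
$$G_c(S)=\sum_{a\in B_c}\xi_a\epsilon^{a^+}+O(\epsilon^{C+1})=k_{c+1}\epsilon^{c+1}+O(\epsilon^{c+2}).$$
Here we used that $a^+\ge c+1$ for $a\in B_c$, with equality exactly when $a\in D_{c+1}$. It follows that
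$$S=S_c+\big(k_{c+1}+O(\epsilon)\big)\epsilon^{c+1}/\gamma_c.$$
By Eq. (4.5), the only maximizing box is $(c,k_{c+1})$. The state $x_{c+1}$ holds no anchor of $B_c$, so it uses this box. But the box contains anchor $c+1$, and $\Delta_{c+1}(S_c)>0$ by Eq. (4.2). Move (2) thus gives a strict increase for small $\epsilon$, a contradiction. **Q.E.D.**

We fix such an $\epsilon$.

**Example 4.1 (Two States).** Let $n=2$ and $C=L$. Then $B_c=\{c\}$ and $K_c=c$, and the anchors alternate between the two states. The secret of anchor $c-1$ indicates which of $c$ boxes contains anchor $c$. One must open on the order of $L$ boxes, whether by following the chain or by searching for a late anchor directly. There are on the order of $L^2$ boxes in all. Placing each at the end of a path of length about $L$ will give about $L^2$ queries and $L^3$ controls, and hence the exponent $2/3$.

### 4.4. Hiding the Boxes in the Control Space

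Put $h=sm$. Since $h^{40}\le N\le2^h$, we have $h>100$. Until the last paragraph of the proof of Prop. 4.1, we assume that $n\le h$. Choose
$$\zeta=(N/h^{14})^{1/(n+1)},\qquad L=\lfloor\zeta\rfloor+1,\qquad C=\lceil\zeta^{n-1}\rceil.$$
Then $L\ge2$, $C\le L^{n-1}$, $CL\ge\zeta^n$, and $CL^2\le8\zeta^{n+1}$.

Call two vectors *adjacent* if they differ by $1$ in a single component. The resulting grid graph has a Hamiltonian path, and adjacent vectors have component sums of opposite parity. We divide the components of a control into four groups:

- A *clock*, with $T$ values, where $T$ is the least power of $s$ exceeding $hL$. We number these values $0,\ldots,T-1$ along a Hamiltonian path.
- A *layer*, consisting of three components. We use the values $e_0=000$, $e_1=100$, $e_2=010$, $e_3=011$, and $e_*=001$.
- A *lane*, in a product $Y\times Y$, where $|Y|$ is the least power of $s$ that is at least $sh$. We identify $Y$ with $\{0,\ldots,|Y|-1\}$.
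- A *position*, consisting of the remaining $d$ components.

There is enough room, since $T\le shL$, $|Y|\le s^2h$, and by Eq. (4.4),
$$s^d=\frac N{Ts^3|Y|^2}\ge\frac N{h^{11}L}\ge\frac{h^3CL}8\ge h^2CL\ge M.\tag{4.6}$$

*Random trails.* Hiding a point at the end of a random path goes back to [Ald83] and [Aar06], and the use of a clock is due to [Zha05]. We will use one path for each box, all in the same space.

Let $z_1,\ldots,z_M$ be consecutive positions along a Hamiltonian path. For each box $w$, let $Z_w(0)=z_w$. Obtain $Z_w(t)$ from $Z_w(t-1)$ by replacing component $t\bmod d$ with a uniformly random value. Let $\tau_w\ge1$ be geometric with mean $L$, so that
$$P(\tau_w=t)=P(\tau_w\ge t)/L.\tag{4.7}$$
All these choices are independent of each other and of the secrets.

A *site* is a pair $(t,z)$ of a clock value and a position. The *trail* of $w$ starts at $(0,z_w)$. For $t=1,\ldots,\tau_w$, it steps to $(t,Z_w(t-1))$ and then proceeds straight, through adjacent sites, to $(t,Z_w(t))$. It visits no site twice.

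Let $\Lambda$ be the maximum, over the sites $(t,z)$, of the number of $w$ with $Z_w(t)=z$. For a given site this number is a sum of independent indicators. Its mean is at most $1$, because the starting points are distinct and the steps are doubly stochastic. So it reaches $h$ with probability at most $1/h!$. There are at most $2^h$ sites and at most $2^h$ boxes, and hence
$$P(\Lambda>h)\le2^h/h!,\qquad E\{\Lambda\}\le h+4^h/h!\le h+1.\tag{4.8}$$

Call the outcome *good* if $\Lambda\le h$ and $\tau_w<T$ for all $w$. Its probability is at least $1-2^h/h!-2^he^{-h}>2/3$. In a good outcome, at most $sh$ trails pass through any site $(t,z)$, because for such a trail $Z_w(t)$ agrees with $z$ outside component $t\bmod d$. We now define a problem for each good outcome.

*Nodes.* Let $\sigma_0(w)=w$, $\sigma_1(w)=w-1$, and $\sigma_2(w)=w+1$. Let $\sigma_3(w)$ be the first box of the cluster following that of $w$.

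Whenever the box $\sigma_i(w)$ exists, we create a *node* $(w,k,i)$ for each site of the trail of $w$, where $k=0,1,\ldots$ is the index of the site along the trail. Its *location* is that site together with the layer $e_i$. Its *label* is $\sigma_i(w)$. Its *number* is the rank of $w$, counted from $0$, among the boxes whose trails pass through the site. For $i=1,2$ we also create a node $(w,-1,i)$, with site $(0,z_w)$, layer $e_0$, label $\sigma_i(w)$, and number $i$. Nodes at the same location have different numbers.

Successors are defined as follows:

- The successor of $(w,k,0)$ is $(w,k+1,0)$, except at the end of the trail, where the node is called *terminal*.
- For $i=1,2$, the successor of $(w,k,i)$ is $(w,k-1,i)$ if $k\ge0$, and is $(\sigma_i(w),0,0)$ if $k=-1$.
- The successor of $(w,k,3)$ is $(w,k-1,3)$ if $k\ge1$. The successor of $(w,0,3)$ is $(w+1,0,3)$ if $w+1$ is in the cluster of $w$, and is $(w,0,2)$ otherwise.

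A node and its successor have the same label and adjacent locations. Define the *level* of $(w,k,i)$ to be $k$ if $i=0$, $-2-k$ if $i=1,2$, and $w-M-3-k$ if $i=3$. The level strictly increases from a node to its successor.

*Controls.* A node with number $r$ *owns* the controls at its location whose lane lies in the row $\{r\}\times Y$ if the location has even parity, and in the column $Y\times\{r\}$ if it has odd parity. No control has two owners.

A row and a column meet in exactly one point, so a node and its successor have exactly one lane in common. The node's control with this lane is its *exit*. For the terminal node of $w$, the exit is defined to have lane $(r,r)$, and is called the *door* of $w$.

Let $\eta>0$ be small and $H$ be large. Let dist denote Hamming distance, and let $u^0$ be a fixed control owned by node $(1,0,0)$. We assign lines as follows.

(a) At every state, a control $u$ owned by a node with label $w$ has the line
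$$\lambda_w+\eta\big((m+1)\cdot\text{level}-\mathrm{dist}(u,\text{exit})\big).$$

(b) At state $x_c$, take the door of the box containing anchor $c$ and change its layer to $e_*$. This *anchor control* has the line $\hat A_c$.

(c) Every other pair $(x,u)$ has the constant line $-H-\mathrm{dist}(u,u^0)$.

> **Proposition 4.4:** The constants $\eta$ and $H$ can be chosen so that, for every good outcome, every agent-by-agent optimal policy uses the anchor control of $C$ at state $x_C$.

**Proof:** Only finitely many collections of trails and secrets arise from good outcomes. Let $H_0$ bound the absolute values of all intercepts in (a) and (b) for $\eta\le1$, and take $H>2H_0+m$. All slopes lie in $[0,1/(3n)]$, so $S_\mu\ge-\frac32n(H+m)$ for every policy $\mu$. The lines in (a) and (b) are then at least $-H_0-(H+m)/2>-H$ at $S_\mu$. Hence a control of type (c) is improved by any neighbor that is closer to $u^0$.

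An owned control other than an exit is improved by a neighbor in the same node that is closer to the exit. The exit of a nonterminal node is improved by the successor's control with the same lane. Thus an agent-by-agent optimal policy uses only doors and anchor controls, and so it defines a configuration.

The lane $(r,r)$ belongs to both row $r$ and column $r$. Therefore the door of $w$ has neighbors with labels $w-1$ and $w+1$, in layers $e_1$ and $e_2$, whenever these boxes exist. Similarly, the anchor control of $c$ is a neighbor of the door of its box, and of a control in layer $e_3$ with label $(c,0)$.

So each of the moves (1)–(3) leads to a neighbor whose line is the required one, up to $O(\eta)$. Moreover, $S_\mu$ is within $O(\eta)$ of the value of the configuration. By finiteness, we can choose $\eta$ so small that every strictly increasing move gives an improving neighbor. The configuration of an agent-by-agent optimal policy is then stable, and Prop. 4.3 applies. **Q.E.D.**

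### 4.5. Counting the Queries

We introduce a more informative kind of query, which is defined for all outcomes, good or not. A *probe* of a site $(t,z)$ lists all $w$ with $Z_w(t)=z$ and $\tau_w\ge t$. For each of them it reports $Z_w(0),\ldots,Z_w(t)$, and whether $\tau_w=t$. If $\tau_w=t$, we say that box $w$ is *opened*. The probe then also reveals the anchor in the box, if any, along with its secret, and we say that this anchor is *found*. Boxes opened by the same probe are regarded as opened one at a time, in increasing order.

In a good outcome, a query can be answered with at most $3h$ probes. Indeed, by probing the $s$ sites that agree with $(t,z)$ outside position component $t\bmod d$, we learn all trails through $(t,z)$, their indices there, and whether they end there. Doing this for the site of $u$ and its at most $2m$ adjacent sites determines the owner of $u$, with its label, level, and exit. It also determines whether $u$ is an anchor control, and if so its line. A query of an anchor control finds that anchor.

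For a randomized algorithm that makes a bounded number of probes, let $X$ be the number of distinct boxes it opens. The next two propositions bound $E\{X\}$ from above and from below.

> **Proposition 4.5:** If the algorithm always makes at most $q\le s^d/2$ probes, then
> $$E\{X\}\le 2d(h+1)q/L.$$

**Proof:** Fix $w$, and condition on all randomness except $Z=Z_w$ and $\tau=\tau_w$. For $t\ge1$, call the execution with $\tau$ set to $t$ *run* $t$. It depends on $Z$ only through $Z(0),\ldots,Z(t)$. Consider the following events:

- $O_t$: run $t$ probes $(t,Z(t))$.
- $V_t$: run $t$ probes no site $(j,Z(j))$ with $j\ge t+d$.
- $I_t$: the actual run probes a site $(j,Z(j))$ with $t\le j<t+d$ and $j\le\tau$.

Given $Z(0),\ldots,Z(t)$, each $Z(j)$ with $j\ge t+d$ is uniformly distributed. Hence
$$P(O_t\cap V_t)\ge(1-qs^{-d})P(O_t)\ge P(O_t)/2.$$

For $t'\ge t$, runs $t$ and $t'$ make the same probes up to and including the first probe of a site $(j,Z(j))$ with $t\le j\le t'$. On $O_t\cap V_t$ there is such a probe, and it has $j<t+d$. Since $\tau$ is independent of $Z$, it follows that $P(I_t)\ge P(\tau\ge t)P(O_t)/2$. By Eq. (4.7),
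$$P(w\text{ is opened})=\sum_{t\ge1}P(\tau=t)P(O_t)\le\frac2L\sum_{t\ge1}P(I_t)\le\frac{2d}L\,E\{\text{number of probes that list }w\}.$$
We remove the conditioning and sum over $w$. Each probe lists at most $\Lambda$ boxes, so the result follows from Eq. (4.8). **Q.E.D.**

> **Proposition 4.6:** We have $3E\{X\}\ge C\cdot P(\text{anchor }C\text{ is found})$.

**Proof:** Let $X_c$ be the number of boxes opened in cluster $c-1$. For $a\in D_c$, let $F_a$ be the event that anchor $c$ is found at a time when anchor $a$ has not been found. We claim that
$$P(F_a)\le2E\{X_c\}/K_c.\tag{4.9}$$

Condition on all randomness except $\xi_a$. Anchor $c$ is then equally likely to be in each of $K_c$ candidate boxes. Until anchor $a$ or anchor $c$ is found, the answers do not depend on $\xi_a$. Hence there is a fixed list of candidates, say of length $j$, which the algorithm opens in order for as long as it has found neither anchor. The event $F_a$ occurs exactly when anchor $c$ is in this list, which has probability $j/K_c$.

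If anchor $c$ is in the $i$th box of the list, then $X_c\ge i$. If it is not in the list, then $X_c\ge j$. So the conditional mean of $X_c$ is at least $j/2$, and Eq. (4.9) follows.

Suppose now that anchor $C$, the root of the tree of Section 4.2, is found. Every anchor that is never found lies in the subtree of some anchor $a$ that is never found but whose parent is found. For this $a$, the event $F_a$ occurs. At most $X$ anchors are found, so
$$C\le X+\sum_c\sum_{a\in D_c}K_a\mathbf 1_{F_a}.$$
By Eq. (4.9) and the inequality $\sum_{a\in D_c}K_a\le K_c$, the expected value of the right side is at most $3E\{X\}$. **Q.E.D.**

**Proof of Proposition 4.1:** Let $n\le h$, and draw a problem from our construction, conditioned on a good outcome. Consider any algorithm that succeeds on this distribution with probability at least $2/3$, and let $\bar q$ be its expected number of queries.

Append a query of the control that it outputs at state $x_C$, and halt it if it attempts more than $6(\bar q+1)$ queries. By Markov's inequality and Prop. 4.4, it queries the anchor control of $C$ with probability at least $1/2$.

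Now simulate this algorithm by probes on an unconditioned outcome, halting if the answers are inconsistent with a good outcome. The simulation makes at most $q=18h(\bar q+1)$ probes, and finds anchor $C$ with probability at least $1/3$. If $q\le s^d/2$, Props. 4.5 and 4.6 give
$$q\ge\frac{CL}{18d(h+1)}\ge\frac{CL}{18h^2},$$
where we used $d\le m\le h/2$. If $q>s^d/2$, the same bound follows from Eq. (4.6). Thus
$$\bar q+1\ge\frac{\zeta^n}{324h^3}\ge\frac{N^{n/(n+1)}}{324h^{17}}.$$
The right side is at least $2$, since $N^{1/2}\ge h^{20}$. Therefore
$$\bar q\ge\frac{N^{n/(n+1)}}{648h^{17}}.\tag{4.10}$$
Since $h>100$, this proves the proposition for $n\le h$.

For $n>h$, take $\lfloor n/h\rfloor$ independent copies of the distribution with $h$ states, with no transitions between them. Make the remaining states absorbing and cost-free. An agent-by-agent optimal policy is agent-by-agent optimal on each copy. An algorithm for the whole problem yields one for any single copy, by generating the other copies internally. So Eq. (4.10), with $h$ in place of $n$, bounds the expected number of queries made to each copy. Since $N^{h/(h+1)}\ge N/2$ and $\lfloor n/h\rfloor\ge n/(2h)$, the expected total is at least $nN/(2592h^{18})\ge nN/h^{20}$. **Q.E.D.**

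## 5. CONCLUDING REMARKS

We have replaced the finite convergence guarantee for agent-by-agent PI with explicit bounds. The original algorithm may need $s^{\Theta(mn)}$ sweeps. With stored controls and a random sample, fewer than $s^{mn/(n+1)}$ sweeps suffice on average, and the number of queries is optimal up to a fixed power of $sm$.

The results also show how much can be gained in the worst case by accepting agent-by-agent optimality. For each fixed number of states, the saving over examining the whole model is exponential in the number of agents. Once $n\ge m\log_2s$, the saving is at most a power of $sm$, for any algorithm. Larger guaranteed savings for problems with many states must come from special structure or from approximation.

Two limitations should be noted. First, our optimality claim concerns queries and not arithmetic. The algorithm recomputes the Q-factors of the stored controls at every iteration, and we do not know whether its arithmetic can be reduced to the order of Eq. (1.1). Second, the lower bounds concern exact agent-by-agent optimality, and use costs on widely separated scales. We leave open the corresponding complexity for data of limited precision.
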